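# Short Proofs for Canonical Bayesian Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bryutkin, Levine, Urteaga and Marzouk justify Bayesian inference on canonical forms of linear systems with two theorems: invariant quantities have the same posterior in canonical and standard coordinates, and the canonical posterior satisfies a Bernstein–von Mises theorem. We give short, self-contained proofs of both. The first takes one change of variables. The second rests on an identity between equation errors, which yields a single test against every wrong parameter, stable or not. Some printed hypotheses need correction, notably the order of excitation, and we prove that the statements fail without the corrections.

## 1. Introduction

A discrete-time linear time-invariant (LTI) system relates known inputs $u_t$ to observed outputs $y_t$ through a hidden state $x_t\in\mathbb R^n$:

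$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t. \tag{1.1}
$$

The data cannot reveal the basis of the state space, so the matrices in (1.1) are not identifiable. Bryutkin, Levine, Urteaga and Marzouk [1] therefore place the prior on a canonical form. Their theorem *Equivalence of pushforward posteriors* says that no information about invariant quantities is lost. Their *Bernstein–von Mises (BvM) theorem for LTI systems* says that the resulting posterior is asymptotically Gaussian. These two statements together make up the main result of [1].

The proof of equivalence in [1] disintegrates the posterior along similarity orbits, using a truncated general linear group, stabilizers, a quotient measure and a Jacobian. None of these is needed. It suffices that the likelihood factors through the canonical form. This principle is familiar from Kadane [9], Dawid [5] and Poirier [11], and we only apply it.

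The BvM theorem is harder. The argument in [1] considers the information matrix and local asymptotic normality (LAN), then appeals to the general theory in [13]. However, [13, Theorem 10.1] concerns independent observations and also assumes uniformly consistent tests. Such tests are not constructed in [1], and under the printed hypotheses they need not exist. Other routes pass through global limit theory for the likelihood. De Gunst and Shcherbakova [6] treat hidden Markov models using limit theorems for the log-likelihood and two of its derivatives. Douc, Olsson and Roueff [7] obtain posterior consistency from consistency of maximum likelihood, assuming that every candidate model has a stationary law.

We instead write down one test that works at all distances from the truth. It correlates equation errors with the input, an idea that underlies instrumental variables [10], the Anderson–Rubin test [2], and the confidence sets of Campi and Weyer [4]. Using tests to control posteriors goes back to Le Cam and Schwartz [12, 13]. Our contribution is the observation that, after filtering, the test reduces to a statement about the *angle* between a fixed vector and a moving average. The angle does not depend on the noise level, so the bound is uniform over the whole parameter space.

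### 1.1. Contributions and outline

- **Equivalence by one substitution.** Section 3 proves equivalence for arbitrary priors and any number of inputs and outputs. Boundedness is not required.
- **BvM from one test.** Section 4 proves the BvM theorem from one lemma and dominated convergence. Process noise is allowed, and the prior may charge unstable systems. We use no Kalman filter, uniform law of large numbers, covering argument or general BvM theorem.
- **Necessary corrections.** Norm bounds on the two parameter spaces must be compatible. Excitation of order $n$ must be raised to order $2n+1$. The centering estimator must be efficient.

Section 2 fixes the setting, Section 5 concludes, and the appendices contain the proofs. No result of [1] is used.

## 2. Bayesian inference of LTI systems: the setting

**Notation and conventions.** We write $|\cdot|$ for the Euclidean norm and $q$ for the forward shift, $(qf)_t=f_{t+1}$. For a polynomial $p$, $\|p\|$ is the sum of the absolute values of its coefficients. Our $n$ is the $d_x$ of [1].

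**Assumption 2.1 (Gaussian noise).** The input is deterministic. The variables $x_0\sim\mathcal N(0,P_0)$, $w_t\sim\mathcal N(0,\Sigma)$ and $z_t\sim\mathcal N(0,\Gamma)$ are mutually independent, with $P_0,\Sigma\succeq0$ and $\Gamma\succ0$.

Let $\mathbb P_\theta$ be the law of the outputs of the system $\theta=(A,B,C,D,P_0,\Sigma,\Gamma)$. The vector $(y_0,\dots,y_T)$ is a nondegenerate Gaussian, so the likelihood $L_T(\theta)$ is positive and continuous. A prior $\mu$ gives the posterior $L_T\,d\mu/\int L_T\,d\mu$, where the denominator is assumed finite.

The systems *similar* to $\theta$ are

$$
R\cdot\theta=(RAR^{-1},\,RB,\,CR^{-1},\,D,\,RP_0R^\top,\,R\Sigma R^\top,\,\Gamma),\qquad R\in\mathrm{GL}(n).
$$

Replacing $x_t,w_t$ by $Rx_t,Rw_t$ turns (1.1) into the model for $R\cdot\theta$ and changes no output. Hence

$$
L_T(R\cdot\theta)=L_T(\theta). \tag{2.1}
$$

## 3. Posterior equivalence under canonical parameterizations

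Let $\Theta_s$ be the set of minimal (controllable and observable) systems of order $n$. A *canonical form* is a set $\Theta_c$ containing one representative of each similarity class, together with the measurable map $\tau:\Theta_s\to\Theta_c$ that selects it. A prior $\mu_s$ on $\Theta_s$ induces the prior $\mu_c=\tau_\#\mu_s$. Write $\Pi_s,\Pi_c$ for the two posteriors.

**Theorem 3.1 (Equivalence of pushforward posteriors).** *We have $\tau_\#\Pi_s=\Pi_c$. Moreover, let $K_s\subseteq\Theta_s$ and $K_c\subseteq\Theta_c$ be measurable sets such that*

$$
\theta\in K_s\iff\tau(\theta)\in K_c\qquad\text{for $\mu_s$-almost every }\theta. \tag{3.1}
$$

*Let $S_s:K_s\to\mathcal Q$ and $S_c:K_c\to\mathcal Q$ be measurable, with $S_s(\theta)=S_c(\theta')$ whenever $\theta,\theta'$ are similar. Then, for every measurable $\mathcal B\subseteq\mathcal Q$,*

$$
\Pi_s\{\theta\in K_s:S_s(\theta)\in\mathcal B\}=\Pi_c\{\theta\in K_c:S_c(\theta)\in\mathcal B\}. \tag{3.2}
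$$

*Conversely, if (3.2) holds for all such maps, then (3.1) holds.*

The proof is in Appendix A.1. The choice $K_s=\Theta_s$, $K_c=\Theta_c$ is always allowed.

**Remark 3.2 (Norm bounds).** In [1], $K_s$ and $K_c$ are defined by bounds on the norms of $A,B,C,D$. The proof there takes the prior to live on $K_s$ and $\tau$ to map $K_s$ into $K_c$, which gives (3.1). Using the same bounds on both sides does not ensure this. For scalar systems the controller form replaces $(B,C)$ by $(1,BC)$, and $|B|,|C|\le2$ does not imply $|BC|\le2$.

**Definition 3.3 (Controller form).** For a single-input single-output (SISO) system, $A$ has ones on the superdiagonal, last row $(-a_0,\dots,-a_{n-1})$, and zeros elsewhere. The other matrices are $B=(0,\dots,0,1)^\top$, $C=(b_0,\dots,b_{n-1})$ and $D=d$. With several inputs or outputs, we impose this form on $A$ and the first column of $B$ only.

The next lemma, proved in Appendix A.2, allows (3.2) to be written with densities as in [1].

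**Lemma 3.4 (Induced density).** *Let each of $P_0,\Sigma$ be either fixed at zero or an unknown positive definite matrix. Lebesgue-almost every system has a unique controller form. If $\mu_s$ has a Lebesgue density, so does the induced prior on the free entries of this form.*

## 4. Posterior asymptotics: a single test

As in [1], we now consider SISO systems in controller form with known covariances. The parameter is

$$
\theta=(a_0,\dots,a_{n-1},b_0,\dots,b_{n-1},d)\in\mathbb R^k,\qquad k=2n+1.
$$

The true value is $\theta^0$, and $\mathbb P$, $\mathbb E$ and $o_P$ refer to its law. Let $I_T$ be the Fisher information of $(y_0,\dots,y_T)$ at $\theta^0$.

**Assumption 4.1 (Excitation).** There is $c_u>0$ such that, for all large $T$ and all real polynomials $p$ of degree at most $2n$,

$$
\sum_{t=0}^{T-2n}\big(p(q)u\big)_t^2\ \ge\ c_uT\|p\|^2 .
$$

Persistence of excitation of order $2n+1$, as defined in [1], implies this assumption.

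**Theorem 4.2 (Bernstein–von Mises).** *Let Assumptions 2.1 and 4.1 hold, and let $\theta^0$ be minimal. Let the prior have a probability density $\pi$ on $\mathbb R^k$ that is continuous and positive at $\theta^0$. Assume LAN with information $\mathcal I=\lim I_T/T$: there are $\Delta_T\Rightarrow\mathcal N(0,\mathcal I)$ such that, for each $h\in\mathbb R^k$,*

$$
\log\frac{L_T(\theta^0+h/\sqrt T)}{L_T(\theta^0)}=h^\top\Delta_T-\tfrac12h^\top\mathcal Ih+o_P(1). \tag{4.1}
$$

*Then $\mathcal I\succ0$, and the posterior $\Pi_T$ satisfies*

$$
\sup_{\mathcal B}\Big|\Pi_T\big\{\sqrt T(\theta-\hat\theta_T)\in\mathcal B\big\}-\mathcal N(0,\mathcal I^{-1})(\mathcal B)\Big|=o_P(1) \tag{4.2}
$$

*if and only if the estimator $\hat\theta_T$ is efficient, meaning that*

$$
\sqrt T(\hat\theta_T-\theta^0)=\mathcal I^{-1}\Delta_T+o_P(1). \tag{4.3}
$$

*The coordinatewise posterior median is such an estimator.*

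LAN is also a hypothesis of the precise statement in [1], and Proposition 4.4 verifies it for stable systems. Condition (4.3) identifies the estimators that [1] calls suitable. Mere $\sqrt T$-consistency is not enough, since it survives a shift of size $T^{-1/2}$.

The whole global part of the argument is the following lemma.

**Lemma 4.3 (One test for all alternatives).** *Let Assumptions 2.1 and 4.1 hold, and let $\theta^0$ be minimal. For each $\varepsilon>0$ there are $c>0$ and events $E_T$, determined by $y_0,\dots,y_T$, such that for all large $T$,*

$$
\mathbb P(E_T)\ge1-\varepsilon,\qquad \mathbb P_\theta(E_T)\le2k\,e^{-cT\min(1,|\theta-\theta^0|^2)}\quad\text{for every }\theta\in\mathbb R^k .
$$

The lemma is proved in Appendix B.1 and the theorem in Appendix B.2. The next two propositions concern the hypotheses and are not used in those proofs.

**Proposition 4.4 (LAN and the usual estimators).**

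1. *If the true $A$ has spectral radius below one, $\sum_{t\le T}u_t^2=O(T)$ and $I_T/T\to\mathcal I$, then (4.1) holds uniformly on bounded sets of $h$.*
2. *In Theorem 4.2, if (4.1) holds uniformly on bounded sets, then every $\sqrt T$-consistent maximum likelihood or maximum a posteriori estimator satisfies (4.3).*

The main text of [1] asks only for excitation of order $n$, and its appendix leaves the order unspecified.

**Proposition 4.5 (The order of excitation).**

1. *Theorem 4.2 is false under persistence of excitation of order $n$, even if the true system is stable and $\mathcal I\succ0$ is assumed.*
2. *If $P_0=\Sigma=0$ and the true system is stable and minimal, then $\mathcal I\succ0$ implies Assumption 4.1.*

These are proved in Appendices B.3 and B.4.

## 5. Conclusions and future work

**Summary of contributions.** Posterior equivalence follows from invariance of the likelihood. Posterior normality follows from LAN and one estimate on an angle. That estimate supplies consistency, the $\sqrt T$ rate and nonsingularity of the information at once.

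**Limitations.** As in [1], the BvM theorem concerns SISO systems with known order and covariances. With process noise, particular systems may need less excitation than Assumption 4.1, and we do not classify them.

**Extensions and future work.** The constants in Lemma 4.3 do not depend on the noise covariances of the alternative. This suggests using the same test when the covariances are unknown.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 3.1

By (2.1), $L_T=L_T\circ\tau$. Since $\mu_c=\tau_\#\mu_s$, every measurable $E\subseteq\Theta_c$ satisfies

$$
\int_{\tau^{-1}E}L_T\,d\mu_s=\int(\mathbf 1_EL_T)\circ\tau\,d\mu_s=\int_EL_T\,d\mu_c .
$$

Dividing by the case $E=\Theta_c$ gives $\tau_\#\Pi_s=\Pi_c$. Under (3.1), the set on the left of (3.2) is the preimage of the set on the right, up to a null set. This proves (3.2).

For the converse, take $S_s=\mathbf 1_{K_c}\circ\tau$ and $S_c=1$. The choice $\mathcal B=\{0\}$ shows that $K_s\setminus\tau^{-1}K_c$ is $\Pi_s$-null. The choice $\mathcal B=\{1\}$ shows the same for $\tau^{-1}K_c\setminus K_s$. Both sets are $\mu_s$-null because $L_T>0$. ∎

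### A.2. Proof of Lemma 3.4

Let $B_1$ be the first column of $B$. The matrix $\mathcal C=[B_1,AB_1,\dots,A^{n-1}B_1]$ is invertible outside a similarity-invariant null set, which we discard. By Cayley–Hamilton, the pair $(\mathcal C^{-1}A\mathcal C,\mathcal C^{-1}B_1)$ depends only on the characteristic polynomial of $A$. Let $\mathcal C_c$ be the corresponding matrix for the controller pair with that polynomial. It is anti-triangular with unit antidiagonal, hence invertible. Thus $R\cdot\theta$ is in controller form exactly when $R=\mathcal C_c\mathcal C^{-1}$, and $\tau$ is continuous.

The controller form fixes $n^2$ entries. So $(R,\theta_c)\mapsto R\cdot\theta_c$ is a smooth map between open sets of equal dimension, and it sends null sets to null sets. If $Z\subseteq\Theta_c$ is null, then $\tau^{-1}Z$ is the image of the null set $\mathrm{GL}(n)\times Z$. Hence $\mu_c(Z)=0$, and the Radon–Nikodym theorem gives the density. ∎

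## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4.3

Associate with $\theta$ the polynomials and the *equation error*

$$
a(\zeta)=\zeta^n+\sum_{j<n}a_j\zeta^j,\qquad \beta(\zeta)=d\,a(\zeta)+\sum_{j<n}b_j\zeta^j,\qquad e^\theta=a(q)y-\beta(q)u .
$$

Write $a^0,\beta^0,e^0$ for their values at $\theta^0$, and put $p_\theta=a\beta^0-a^0\beta$. Polynomials in $q$ commute, so for any data whatsoever,

$$
r=v+a(q)e^0,\qquad\text{where}\quad r=a^0(q)e^\theta,\quad v=p_\theta(q)u. \tag{B.1}
$$

We regard these sequences as vectors indexed by $0\le t\le T-2n$. The vector $v$ is deterministic. We show that $r$ is correlated with $v$ when the data are typical of $\theta^0$, and that this is unlikely under $\theta$.

**Step 1: equation errors are moving averages.** Under $\mathbb P_\theta$,

$$
y_{t+j}=CA^jx_t+\sum_{i<j}CA^{j-1-i}(Bu_{t+i}+w_{t+i})+d\,u_{t+j}+z_{t+j}.
$$

Multiply by $a_j$, with $a_n=1$, and sum over $j$. Cayley–Hamilton removes $x_t$. The rows $g_i=\sum_{j>i}a_jCA^{j-1-i}$ satisfy $\sum_ig_i\zeta^i=a(\zeta)C(\zeta I-A)^{-1}$. Since $(\zeta I-A)(1,\zeta,\dots,\zeta^{n-1})^\top=a(\zeta)B$, we get $g_iB=b_i$. Therefore

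$$
e^\theta_t=\sum_{i<n}g_iw_{t+i}+\sum_{j\le n}a_jz_{t+j}\qquad\text{under }\mathbb P_\theta. \tag{B.2}
$$

**Step 2: the event.** Let $H$ be the orthogonal projection onto the span of $u,qu,\dots,q^{2n}u$. Define

$$
E_T=\big\{\,|Hq^je^0|\le K\ \text{ and }\ |q^je^0|\le K\sqrt T\ \text{ for }j=0,\dots,n\,\big\}.
$$

By (B.2), under $\mathbb P$ the entries of $q^je^0$ are centered with a common variance $\sigma^2$. Their covariance matrix has at most $k$ nonzero entries per row, so its norm is at most $k\sigma^2$. Hence $\mathbb E|Hq^je^0|^2\le k^2\sigma^2$ and $\mathbb E|q^je^0|^2\le T\sigma^2$. By Markov's inequality, we can fix $K$ so that $\mathbb P(E_T)\ge1-\varepsilon$.

**Step 3: $v$ is long.** This is the classical coprimeness argument for identifiability [10]. The polynomials $a^0,\beta^0$ are coprime, because a common root $\lambda$ would give the unobservable eigenvector $(1,\lambda,\dots,\lambda^{n-1})^\top$. Now

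$$
p_\theta=(a-a^0)\beta^0-a^0(\beta-\beta^0)
$$

is linear in $(a-a^0,\beta-\beta^0)$. This linear map is injective: if $p_\theta=0$, then $a^0$ divides $a-a^0$, which has degree below $n$. So $\|p_\theta\|\ge c_1\delta$ for some $c_1>0$, where $\delta=\|a-a^0\|+\|\beta-\beta^0\|$.

Put $\rho=\min(1,|\theta-\theta^0|)$. Since $\theta$ is a polynomial function of $(a,\beta)$, it is Lipschitz on $\{\delta\le1\}$. Hence $\min(1,\delta)\ge c_2\rho$ for some $c_2>0$. Also $\|a\|\le\|a^0\|+\delta$, so $\delta/\|a\|\ge\min(1,\delta)/(\|a^0\|+1)$. Assumption 4.1 now gives a constant $\kappa\in(0,1]$ such that, for all large $T$ and all $\theta$,

$$
X:=\frac{|v|}{K\|a\|}\ \ge\ \kappa\rho\sqrt T .
$$

**Step 4: on $E_T$, $r$ is correlated with $v$.** Since $Hv=v$, identity (B.1) gives, on $E_T$,

$$
\langle v,r\rangle\ge|v|\,(|v|-K\|a\|),\qquad |r|\le|v|+K\|a\|\sqrt T .
$$

Suppose $\kappa\rho\sqrt T>2$. The function $(X-1)/(X+\sqrt T)$ increases with $X$, so

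$$
\frac{\langle v,r\rangle}{|v||r|}\ \ge\ \frac{X-1}{X+\sqrt T}\ \ge\ \frac{\kappa\rho\sqrt T-1}{2\sqrt T}\ >\ s:=\frac{\kappa\rho}4. \tag{B.3}
$$

**Step 5: under $\mathbb P_\theta$, this is unlikely.** Write a standard Gaussian vector in $\mathbb R^m$ as $\xi=|\xi|U$, with $U$ uniform on the sphere and independent of $|\xi|$. Jensen's inequality, conditionally on $U$, gives $\mathrm E\,e^{mU_1^2/4}\le\mathrm E\,e^{\xi_1^2/4}=\sqrt2$. This yields the familiar cap bound

$$
\Pr(U_1>s)\le2e^{-ms^2/4}. \tag{B.4}
$$

Split $r$ and $v$ into blocks $r^{(i)},v^{(i)}$ according to $t$ modulo $k$. For large $T$, each block has length at least $T/(2k)$. By (B.2), under $\mathbb P_\theta$ the entry $r_t$ is a fixed linear combination of the noises at times $t,\dots,t+2n$, in which $z_{t+2n}$ has coefficient one. So each $r^{(i)}$ has i.i.d. centered nondegenerate Gaussian entries, and its direction is uniform.

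By Cauchy–Schwarz, $\sum_i|v^{(i)}||r^{(i)}|\le|v||r|$. Thus (B.3) forces $\langle v^{(i)},r^{(i)}\rangle>s|v^{(i)}||r^{(i)}|$ for some $i$. By (B.4) and a union bound,

$$
\mathbb P_\theta(E_T)\le2k\exp\Big(-\frac{\kappa^2\rho^2T}{128k}\Big).
$$

If $\kappa\rho\sqrt T\le2$, the right side exceeds one, so the bound holds for every $\theta$. ∎

### B.2. Proof of Theorem 4.2

Put

$$
\theta_h=\theta^0+h/\sqrt T,\qquad \Lambda_T(h)=\frac{L_T(\theta_h)}{L_T(\theta^0)},\qquad G_T(h)=e^{h^\top\Delta_T-h^\top\mathcal Ih/2}.
$$

For fixed $h$, (4.1) gives $\Lambda_T(h)-G_T(h)=o_P(1)$. The variables $\Lambda_T(h)$ are nonnegative, have mean one, and converge in law to a lognormal variable of mean one. Any such sequence is uniformly integrable [3, Theorem 3.6].

Fix $\varepsilon\in(0,1)$. Lemma 4.3 gives

$$
\mathbb E[\mathbf 1_{E_T}\Lambda_T(h)]=\mathbb P_{\theta_h}(E_T)\le2k\,e^{-c\min(T,|h|^2)}. \tag{B.5}
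$$

**Nonsingularity.** If $\mathcal Ih=0$, then $\Lambda_T(h)\to1$ in probability and hence in $L^1$. So (B.5) gives $1-\varepsilon\le2ke^{-c|h|^2}$. The kernel of $\mathcal I$ is therefore bounded, hence trivial.

**Convergence of densities.** Choose $M$ so that $F_T=E_T\cap\{|\Delta_T|\le M\}$ has probability at least $1-2\varepsilon$ for large $T$. Let

$$
f_T(h)=\pi(\theta_h)\Lambda_T(h),\qquad g_T(h)=\pi(\theta^0)G_T(h),\qquad D_T(h)=\mathbb E\big[\mathbf 1_{F_T}|f_T(h)-g_T(h)|\big].
$$

For each $h$, $G_T(h)$ is bounded on $F_T$, so uniform integrability gives $D_T(h)\to0$. By (B.5),

$$
D_T(h)\le2k\,\pi(\theta_h)\,e^{-c\min(T,|h|^2)}+\pi(\theta^0)\,e^{M|h|-h^\top\mathcal Ih/2}.
$$

Choose $\gamma\in(0,1]$ so that $\pi$ is bounded within distance $\gamma$ of $\theta^0$. On $|h|\le\gamma\sqrt T$, dominated convergence applies. On $|h|>\gamma\sqrt T$, the first term integrates to at most $2kT^{k/2}e^{-c\gamma^2T}$, and the second is the tail of a fixed integrable function. Hence $\int D_T\to0$. By Fubini and Markov's inequality, and since $\varepsilon$ was arbitrary, $\|f_T-g_T\|_{L^1}=o_P(1)$.

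**Normalization.** The posterior density of $h$ is $f_T/\int f_T$. The density $g_T/\int g_T$ is that of $\mathcal N(\mathcal I^{-1}\Delta_T,\mathcal I^{-1})$. Completing the square shows that $\int g_T\ge\pi(\theta^0)\int e^{-h^\top\mathcal Ih/2}dh>0$. Therefore

$$
\Big\|\frac{f_T}{\int f_T}-\frac{g_T}{\int g_T}\Big\|_{L^1}\le\frac{2\|f_T-g_T\|_{L^1}}{\int g_T}=o_P(1). \tag{B.6}
$$

After translation, the posterior of $\sqrt T(\theta-\hat\theta_T)$ is within $o_P(1)$ in total variation of $\mathcal N(\eta_T,\mathcal I^{-1})$, where $\eta_T=\mathcal I^{-1}\Delta_T-\sqrt T(\hat\theta_T-\theta^0)$. So (4.2) holds exactly when $\eta_T=o_P(1)$. Finally, (B.6) places the coordinatewise posterior median of $h$ within $o_P(1)$ of the Gaussian median $\mathcal I^{-1}\Delta_T$. ∎

### B.3. Proof of Proposition 4.4

**Part 1.** This is a routine Gaussian calculation; see [8] for related results. Write $y\sim\mathcal N(m_\theta,V_\theta)$, where

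$$
m_\theta=d\,u+W(I\otimes B)u,\qquad V_\theta=\Gamma I+\mathcal OP_0\mathcal O^\top+W(I\otimes\Sigma)W^\top .
$$

Here $\mathcal O$ has rows $CA^t$, and $W$ has blocks $CA^{t-1-j}$ for $j<t$ and zero blocks otherwise. On a small ball around $\theta^0$, Cauchy's formula

$$
A^t=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\zeta^t(\zeta I-A)^{-1}d\zeta
$$

holds with a fixed $\varrho<1$. So $CA^t$ and its first three derivatives in $\theta$ are $O(\varrho^t)$ there. Consequently $V_\theta$, $V_\theta^{-1}$ and their first three derivatives have operator norm $O(1)$, while $m_\theta$ and its first three derivatives have length $O(\sqrt T)$.

Let $\ell=\log L_T$, and let $\xi=V_{\theta^0}^{-1/2}(y-m_{\theta^0})$, which is standard Gaussian. Uniformly on the ball, each partial derivative of $\ell$ of order one to three has the form

$$
\xi^\top Q\xi+g^\top\xi+\alpha,\qquad \|Q\|_{\rm op}=O(1),\quad|g|=O(\sqrt T),\quad\alpha=O(T),
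$$

with deterministic coefficients and $Q$ symmetric. Its variance is $2\operatorname{tr}Q^2+|g|^2=O(T)$. Hence $\nabla^2\ell(\theta^0)/T=-I_T/T+o_P(1)$, and the third derivatives are uniformly $O(T+|\xi|^2)=O_P(T)$. Taylor's theorem gives (4.1), uniformly for bounded $h$, with $\Delta_T=\nabla\ell(\theta^0)/\sqrt T$.

The score is centered, so after rotating $\xi$ we can write $h^\top\Delta_T=\sum_i[\lambda_i(\xi_i^2-1)+\nu_i\xi_i]$ with $\max_i|\lambda_i|=O(T^{-1/2})$. Then

$$
\log\mathbb Ee^{h^\top\Delta_T}=\sum_i\Big[-\lambda_i-\tfrac12\log(1-2\lambda_i)+\frac{\nu_i^2}{2(1-2\lambda_i)}\Big]=\big(\tfrac12+o(1)\big)\operatorname{Var}(h^\top\Delta_T).
$$

This tends to $\frac12h^\top\mathcal Ih$ for every $h$, so $\Delta_T\Rightarrow\mathcal N(0,\mathcal I)$.

**Part 2.** Both $\hat h=\sqrt T(\hat\theta_T-\theta^0)$ and $h^*=\mathcal I^{-1}\Delta_T$ are tight. The log-prior differs by $o_P(1)$ between $\theta_{\hat h}$ and $\theta_{h^*}$. For either estimator, maximality therefore gives

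$$
o_P(1)\le\log\Lambda_T(\hat h)-\log\Lambda_T(h^*)=-\tfrac12(\hat h-h^*)^\top\mathcal I(\hat h-h^*)+o_P(1).
$$

Since $\mathcal I\succ0$, this is (4.3). ∎

### B.4. Proof of Proposition 4.5

**Part 1.** Take $n=1$, $P_0=0$, $\Sigma=\Gamma=1$ and a standard Gaussian prior. The input $u_t\equiv1$ is persistently exciting of order one. Consider the stable minimal systems $\theta^+=(0,1,0)$ and $\theta^-=(0,-1,2)$.

At $\theta^\pm$, differentiate in the direction $h=(h_a,h_b,h_d)$. Apart from a bounded number of entries, $V=2I$, $\dot m_t=h_b+h_d\mp h_a$, and $\dot V$ is tridiagonal with diagonal $\pm2h_b$ and off-diagonal $-h_a$. The Gaussian formula $h^\top I_Th=\dot m^\top V^{-1}\dot m+\frac12\operatorname{tr}[(V^{-1}\dot V)^2]$ gives

$$
h^\top\mathcal Ih=\tfrac12(h_b+h_d\mp h_a)^2+\tfrac12h_b^2+\tfrac14h_a^2 .
$$

So $\mathcal I\succ0$ at both points, and LAN holds at both by Proposition 4.4.

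Under either parameter, $y_1,y_2,\dots$ are i.i.d. $\mathcal N(1,2)$ and independent of $y_0$, whose law is $\mathcal N(0,1)$ or $\mathcal N(2,1)$. The two laws of the infinite output sequence are thus mutually absolutely continuous, and they have the same limits in probability. If the theorem held at both points, the posterior would concentrate at $\theta^+$ and at $\theta^-$ under one and the same law. This is impossible.

**Part 2.** Here $h^\top I_Th=|\dot m|^2/\Gamma$, and $m_\theta$ is the response to $u$ of the transfer function $\beta/a$, started at rest. The derivative of this transfer function is $-\dot p/(a^0)^2$, where $\dot p$ is the derivative of $p_\theta$ at $\theta^0$ in the direction $h$. By the injectivity in Step 3 of Appendix B.1 and a dimension count, $h\mapsto\dot p$ is a linear bijection onto the polynomials of degree at most $2n$.

The stable causal filter $q^{2n}/a^0(q)^2$ is bounded on $\ell^2$. Hence, for some constant $c_3$,

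$$
h^\top I_Th\le c_3\Big(|h|^2+\sum_{t=0}^{T-2n}\big(\dot p(q)u\big)_t^2\Big),
$$

where $|h|^2$ accounts for the first $2n$ time steps. If $I_T/T\to\mathcal I\succ0$, Assumption 4.1 follows. ∎
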